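\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\DeclareMathOperator*{\maximize}{maximize}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ksm}{K_{\mathrm{sm}}}
\newcommand{\Kcv}{K_{\mathrm{cv}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}

\title{Characterizing PCA Through Its Landscape}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
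\maketitle

\begin{abstract}
Principal component analysis (PCA) has no spurious local optima, and the difference-of-convex algorithm (DCA) solves it from almost every start. We prove a converse. Replace the variance by an arbitrary convex measure of spread, which need not be smooth or a sum over samples. If either property survives for all data, then every solution with $s$ components contains the $s$th principal direction exactly. For one component this characterizes the variance. For two components we construct a formulation without spurious optima whose solution is not the principal plane, so the leading direction is not forced. We also show that every Lipschitz measure of spread, and every non-quadratic loss on the reconstruction errors, has spurious optima. Lastly, for the ratio of two arbitrary norms, we bound the worst gap between local and global optima from both sides. The gap disappears exactly when both norms are Euclidean.
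\end{abstract}

\section{Introduction}
Principal component analysis (PCA) is the standard example of a nonconvex problem that local methods solve globally \cite{baldi}. It is also sensitive to outliers, and many variants therefore replace the variance of the projected data by another measure of spread \cite{huber,lichen,ding,tonin}.

Quan, Suykens and Patrinos \cite{quan} study such variants as difference-of-convex (DC) problems of the form $\min_W G(W)-F(XW)$. They show that all formulations with a unitarily invariant $G$ can be kernelized. They also identify the difference-of-convex algorithm (DCA) \cite{tao} for the variance with simultaneous iteration, which gives global convergence from almost every start. For their robust formulation, the general theory only provides critical points.

Kernelizability thus extends far beyond PCA, and one would like to know how far global convergence extends. Is there a choice of $F$, perhaps a nonsmooth one that couples the samples, which is robust and keeps the guarantee of PCA? We show that there is none. The guarantee itself forces the formulation to compute a principal component.

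\paragraph{Contributions} We make three contributions.
\begin{enumerate}
\item We prove that if a formulation with $s$ components has no spurious local optima, or is solved by DCA from almost every start, then all its solutions satisfy $\sigma_s(XW)=\sigma_s(X)$. They therefore contain the $s$th principal direction (Theorem~\ref{thm:main}). The stronger statement that they span the principal subspace is true for $s=1$ and false for $s=2$ (Theorem~\ref{thm:sharp}).
\item For one component and arbitrary norms $G$ and $F$, we bound the worst ratio of global to local optima above and below by the uniform smoothness of $G$ and the uniform convexity of $F$. The bounds coincide if one norm is Euclidean (Theorem~\ref{thm:norms}).
\item We show that the two usual routes to robustness, a Lipschitz measure of spread and a non-quadratic reconstruction loss, always create spurious optima (Section~\ref{sec:robust}).
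\end{enumerate}

\paragraph{Related work}
The closest results go in the opposite direction. Hauser, Eftekhari and Matzinger \cite{hauser1,hauser2} replace the trace of the projected covariance by its determinant or by other symmetric functions of its eigenvalues, and find no spurious optima. We start from the absence of spurious optima and derive the role of the covariance. Favorable landscapes for robust formulations are known under assumptions on the data \cite{ge,maunu}, and particular robust formulations are NP-hard \cite{briet,clarkson}. Our results concern all formulations in a class at once and use no complexity assumption.

Several ideas are borrowed. In the theory of tight immersions, the absence of spurious optima of height functions leads to rigidity through the higher-order terms at a maximum \cite{kuiper,little}, and Lemma~\ref{lem:local} is in that spirit. We use influence functions \cite{hampel}, whose existence we obtain by the method of Mankiewicz \cite{mankiewicz}. The upper bound in Theorem~\ref{thm:norms} is a short second-order argument of the kind used by Haagerup \cite{haagerup}. To our knowledge, the converse theorems and the lower bound are new.

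\section{Preliminaries}
\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\|v\|_\Lambda^2=v^\top\Lambda v$. Singular values $\sigma_j$ are in nonincreasing order. A matrix $Y$ with rows $Y_1,\dots,Y_N$ is identified with a random vector that is uniform on these rows. Accordingly, subgradients with respect to $Y$ refer to the inner product $\E\langle H,Y\rangle=\frac1N\sum_i\langle H_i,Y_i\rangle$. To \emph{replicate} a matrix is to repeat all its rows equally often.

Except in Subsection~\ref{sec:norms}, the data matrix $X\in\R^{N\times d}$ is centered and $d\ge s$. Its covariance $C=X^\top X/N$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. A unit eigenvector for $\lambda_j$ is a \emph{$j$th principal direction}.

\subsection{Difference-of-convex formulations}
\begin{definition}[Dispersion]\label{def:disp}
A \textbf{dispersion} assigns to every bounded random vector $Y$ in $\R^s$ a real number $F(Y)$ that depends only on the law of $Y$, such that
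\begin{enumerate}[label=\textnormal{(D\arabic*)},leftmargin=3em]
\item $F(tY+(1-t)Y')\le tF(Y)+(1-t)F(Y')$ for jointly distributed $Y,Y'$ and $t\in[0,1]$;
\item $F$ is invariant under translations and orthogonal maps of $\R^s$;
\item $F$ is continuous under weak convergence of laws supported in a fixed ball;
\item $F((I-aa^\top)Y)<F(Y)$ whenever $\|a\|=1$ and $\langle a,Y\rangle$ is not constant.
\end{enumerate}
\end{definition}
Condition (D4) says that discarding a component loses something. Examples are $\E f(\|Y-\E Y\|)$ for any convex, strictly increasing $f$, which covers the variance, R1-PCA \cite{ding} and the Huber loss. Others are the mean distance between two independent copies of $Y$, the Schatten $p$-norms of $\Cov(Y)^{1/2}$ for $1\le p<\infty$, and sums or maxima of any of these.

The formulation associated with $F$ is
\begin{equation}\tag{P}\label{eq:P}
\maximize_{W\in\R^{d\times s},\ \|W\|\le1}\;F(XW).
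\end{equation}
This is a DC problem in which $G$ is the indicator of the spectral norm ball, so its dual is kernelizable \cite{quan}. For an $s$-dimensional subspace $L$ with orthonormal basis $W$, put $\Phi_X(L)=F(XW)$. By the next lemma, solving \eqref{eq:P} amounts to maximizing $\Phi_X$.

\begin{lemma}\label{lem:basic}
Let $F$ be a dispersion and let $Y\in\R^{N\times s}$ be centered.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item If $\|S\|\le1$, then $F(YS)\le F(Y)$, strictly so if $\rank Y=s$ and $S$ is not orthogonal.
\item If $\rank Y=s$ and $H\in\partial F(Y)$, then $H$ is centered, $\Lambda=H^\top Y/N$ is symmetric, and
\[0<F(Y)-F(Y(I-aa^\top))\le a^\top\Lambda a\le F(2Y)-F(Y)\qquad(\|a\|=1).\]
\item If $\rank X\ge s$ and $W$ solves \eqref{eq:P}, then $W^\top W=I$, $Y=XW$ has rank $s$, and $X^\top H/N=W\Lambda$ for every $H\in\partial F(Y)$.
\item In that case $L=\range W$ lies in the row space of $X$. If $\Pi=WW^\top$ and $0<t<1$, then $L$ is the only maximizer for the data $X(\Pi+t(I-\Pi))$.
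\end{enumerate}
\end{lemma}

\subsection{Difference-of-convex algorithm}
Applied to \eqref{eq:P}, the algorithm reads
\begin{equation}\tag{DCA}\label{eq:dca}
H^{(k)}\in\partial F(XW^{(k)});\qquad W^{(k+1)}\in\argmax_{\|W\|\le1}\;\E\langle H^{(k)},XW\rangle .
\end{equation}
\begin{definition}[Benign dispersion]\label{def:benign}
A dispersion is \textbf{benign} if at least one of the following holds.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item For every $X$, every local maximizer of $\Phi_X$ is global.
\item For every $X$ and almost every orthonormal $W^{(0)}$, the values $F(XW^{(k)})$ along some run of \eqref{eq:dca} converge to the optimal value.
\end{enumerate}
\end{definition}
We treat both cases through one notion. A \emph{well} of a continuous function $\Phi$ is an open set $U$ with compact closure such that $\max_{\overline U}\Phi>\max_{\partial U}\Phi$. The first maximum is its \emph{height}. Wells persist under small uniform perturbations of $\Phi$.

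\begin{proposition}\label{prop:wells}
If $F$ is benign, then for every $X$ all wells of $\Phi_X$ have height $\max\Phi_X$, and the set of maximizers of $\Phi_X$ is connected.
\end{proposition}

\section{Principal Component Analysis}
We first recall why PCA is benign. We then state the converse, show where it stops, and quantify it for one component. All proofs are in Appendix~\ref{app:proofs}.

\subsection{Classical PCA}
\begin{proposition}[cf.\ \cite{hauser2}]\label{prop:pca}
If $F(Y)$ is a strictly increasing function of the eigenvalues of $\Cov(Y)$, then every local maximizer of $\Phi_X$ is spanned by $s$ leading principal directions and is global.
\end{proposition}

\subsection{Benign formulations compute a principal component}
Neither Definition~\ref{def:disp} nor Definition~\ref{def:benign} mentions second moments. Our main theorem recovers them from the landscape.

\begin{theorem}[The last component is principal]\label{thm:main}
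Let $F$ be a benign dispersion and $s\le\rank X$. Then every solution $W$ of \eqref{eq:P} satisfies
\[\sigma_s(XW)=\sigma_s(X).\]
In particular, $\range W$ contains an $s$th principal direction of $X$.
\end{theorem}

Thus a single data set on which a solution misses the $s$th principal direction implies that, on some other data set, there is a spurious local optimum and \eqref{eq:dca} fails with positive probability. The main step is the following identity for subgradients.

\begin{proposition}[Certificates]\label{prop:cert}
Let $F$ be benign and let $Y\in\R^{N\times s}$ be centered of rank $s$. There exist $H\in\partial F(Y)$, a unit vector $b$ and $\lambda>0$ such that, with $\Lambda=H^\top Y/N$ and $\tilde H=H\Lambda^{-1}$,
\begin{equation}\label{eq:cert}
\tilde Hb=\lambda^{-1}Yb,\qquad \|\tilde H_i-\tilde H_j\|_\Lambda\le\lambda^{-1}\|Y_i-Y_j\|_\Lambda\quad\text{for all }i,j.
\end{equation}
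We call $(H,b,\lambda)$ a \textbf{certificate} for $Y$.
\end{proposition}

To prove it, we add outliers of mass $\varepsilon$ at distance $\varepsilon^{-1/2}$ in one new coordinate and tilt the subspace by angles of order $\varepsilon^{1/2}$. At this scale the landscape is a sum of copies of the influence function of $F$, minus a quadratic. Such sums avoid spurious maxima only if the influence function is exactly quadratic in one direction. The first relation in \eqref{eq:cert} then places an eigenvector of $C$ in every optimal subspace. The second lets us follow this eigenvector along a deformation of the data and determine its index.

\begin{corollary}[One component]\label{cor:one}
For $s=1$, conditions \textnormal{(a)} and \textnormal{(b)} are each equivalent to $F$ being a function of the variance. In that case \eqref{eq:dca} is the power method.
\end{corollary}

\subsection{A benign formulation that is not PCA}
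One might expect Theorem~\ref{thm:main} to extend to the leading components by induction. It does not.

\begin{theorem}\label{thm:sharp}
For $s=2$ there is a dispersion that satisfies \textnormal{(a)}, and a matrix $X$ with $\lambda_1>\lambda_2>\lambda_3$, such that the principal plane of $X$ does not maximize $\Phi_X$.
\end{theorem}

The example is explicit. Let $\chi:\R^2\to[0,1]$ be smooth, supported in $[3,5]\times[\frac12,\frac32]$ and equal to $1$ near $(4,1)$. Let $\gamma_1\ge\gamma_2$ be the eigenvalues of $\Cov(Y)$. For a small constant $\delta>0$, set
\begin{equation}\label{eq:example}
F(Y)=\max_{\E h=0,\ \E h^2=1}\Gamma\big(\|\E[hY]\|^2,\gamma_2,h\big),\qquad
\Gamma(q,\gamma,h)=q+\frac\gamma2+\delta\,\chi(q,\gamma)\,\E\cos h .
\end{equation}

\subsection{General norms}\label{sec:norms}
For one component we can also vary the constraint, fix the sample size and drop all symmetry between samples. Let $G$ and $F$ be norms on $\R^d$ and $\R^N$, and consider maximizing $R_X(w)=F(Xw)/G(w)$. Here DCA is the nonlinear power method \cite{boyd}. Define
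\[
\pi(G,F)=\sup\Big\{\frac{\max R_X}{R_X(w)}\ \Big|\ X\in\R^{N\times d}\setminus\{0\},\ w\text{ a local maximizer of }R_X\Big\}.
\]
Following \cite{bcl}, let $\Ksm(G),\Kcv(F)\in[1,\infty]$ be the least constants such that, for all arguments,
\begin{align*}
G(w+v)^2+G(w-v)^2&\le2G(w)^2+2\Ksm(G)^2\,G(v)^2,\\
F(y+u)^2+F(y-u)^2&\ge2F(y)^2+2\Kcv(F)^{-2}F(u)^2 .
\end{align*}

\begin{theorem}[The price of local optimality]\label{thm:norms}
For $d,N\ge2$,
\[\max\{\Ksm(G),\Kcv(F)\}\le\pi(G,F)\le\Ksm(G)\,\Kcv(F).\]
In particular, all local maximizers are global for all $X$ if and only if both norms come from inner products.
\end{theorem}

In the kernelizable case $G=\|\cdot\|$ we get $\pi=\Kcv(F)$ exactly. For instance, every local maximizer of $\|Xw\|_q$ on the unit sphere, $1<q\le2$, attains a fraction $\sqrt{q-1}$ of the optimum, and this fraction cannot be improved.

\section{Robust PCA}\label{sec:robust}
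One way to seek robustness is to bound the force that a single sample can exert, as R1-PCA and the Huber loss do. This is never compatible with a benign landscape.

\begin{corollary}\label{cor:lip}
For every $s$, no dispersion satisfying $|F(Y)-F(Y')|\le M\,\E\|Y-Y'\|$ for a constant $M$ is benign.
\end{corollary}

Another way is to change the loss on the reconstruction errors, as in the least absolute deviation formulation of \cite{quan}. Such objectives depend on the norms of the samples as well as on $XW$, so they need a separate argument. Here the whole subspace is forced.

\begin{theorem}\label{thm:loss}
Let $s\ge1$ and let $\ell(\cdot,r)$ be continuous and nondecreasing on $[0,r]$ for every $r$. The function $L\mapsto\sum_i\ell(\dist(X_i,L),\|X_i\|)$ on $s$-dimensional subspaces has no spurious local minimizer for any $X$ if and only if $\ell(t,r)=w(r)t^2+c(r)$ for some functions $w$ and $c$.
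\end{theorem}

The losses that remain are those of PCA with the samples weighted according to their norms.

\section{Limitations}
Our results are worst-case statements and do not contradict guarantees under a data model. The data sets that exhibit spurious optima may be large, and we quantify the loss at those optima only in Theorem~\ref{thm:norms}. For $s\ge2$ we treat only the spectral norm constraint, and we do not list all benign dispersions. In particular, we do not know whether the conclusion of Theorem~\ref{thm:main} is also sufficient.

\section{Conclusion and future outlook}
Within the DC formulations \eqref{eq:P}, global convergence on all data is tied to the covariance matrix: it forces the last component to be principal and rules out Lipschitz measures of spread. It does not force the leading components. A natural next step is to determine how much freedom they have, and whether formulations like \eqref{eq:example} can use it to promote structure such as sparsity.

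\appendix
\section{Facts from analysis}
\begin{fact}[{\cite[\S24]{rock}}]\label{fac:sub}
Let finite convex functions $f_n$ on a Euclidean space converge pointwise to a finite $f$. If $x_n\to x$ and $g_n\in\partial f_n(x_n)$, then $(g_n)$ is bounded and its limit points lie in $\partial f(x)$.
\end{fact}

\begin{fact}[\cite{villani}]\label{fac:w1}
On a closed ball, the transport distance $\mathcal W_1(\mu,\nu)=\min\E\|Y-Y'\|$, taken over couplings, equals $\sup\int f\,d(\mu-\nu)$ over $1$-Lipschitz $f$. It metrizes weak convergence, and the probability measures form a compact set in which the empirical measures are dense.
\end{fact}

\begin{fact}[\cite{bcl}]\label{fac:bcl}
If $G_*$ is the dual norm of $G$, then $\Ksm(G)=\Kcv(G_*)$. In dimension at least two, $\Kcv(\|\cdot\|_q)=(q-1)^{-1/2}$ for $1<q\le2$.
\end{fact}

\begin{fact}[Funk--Hecke, \cite{groemer}]\label{fac:fh}
For continuous $g$ on $[-1,1]$, the operator $f\mapsto\int g(\langle\cdot,p\rangle)f(p)\,dp$ on the unit sphere of $\R^{s+1}$ multiplies spherical harmonics of degree $n$ by a scalar. This scalar vanishes exactly when the $n$th Gegenbauer coefficient of $g$ does (the Chebyshev coefficient if $s=1$).
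\end{fact}

\section{Missing proofs}\label{app:proofs}
\subsection{Proof of Lemma~\ref{lem:basic}}
\begin{proof}
(i) A contraction is a convex combination of orthogonal matrices, so the inequality follows from (D1) and (D2). If $S$ is not orthogonal, then $S=(I-taa^\top)S'$ with $\|a\|=1$, $t\in(0,1]$ and $\|S'\|\le1$. Hence $F(YS)\le(1-t)F(Y)+tF(Y(I-aa^\top))$, and (D4) applies.

(ii) Apply the subgradient inequality to translates of $Y$ to see that $H$ is centered, and to $YQ$ with $Q$ orthogonal and near $I$ to see that $\Lambda$ is symmetric. Applied to $Y(I-aa^\top)$ it gives the lower bound. Applied to $2Y$ it bounds the trace of $\Lambda$.

(iii) Write $W=W'S$ with $W'$ orthonormal and $\|S\|\le1$. By (i), $W'$ is a solution. Suppose $\rank XW'<s$, and rotate the columns so that the last column of $XW'$ vanishes. As $\rank X\ge s$, some unit vector $v$ orthogonal to the other columns of $W'$ has $Xv\ne0$. Using $v$ as last column increases $F$ by (D4), which is impossible. So $\rank XW'=s$, and $S$ is orthogonal by (i). By the subgradient inequality, $W$ also maximizes $\E\langle H,X\,\cdot\,\rangle$ over the ball. Thus $\range X^\top H\subseteq\range W$, and $X^\top H/N=WW^\top X^\top H/N=W\Lambda$.

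(iv) Let $M$ be the projector onto the row space, or $M=\Pi+t(I-\Pi)$. The data $XM$ and $X$ have the same optimal value. If $W'$ is optimal for $XM$, then $MW'$ is optimal for $X$, hence orthonormal by (iii). This forces $MW'=W'$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:wells}}
\begin{proof}
Suppose a well $U$ has height less than $\max\Phi_X$. It contains a spurious local maximizer, so (a) fails. Let $\beta=\max_{\partial U}\Phi_X$ and start \eqref{eq:dca} in the nonempty open set where $\range W^{(0)}\in U$ and $F(XW^{(0)})>\beta$. Join the iterates by segments to form a path $W_t$. By the subgradient inequality and the choice of $W^{(k+1)}$, the objective on the $k$th segment is at least $F(XW^{(k)})$. So it exceeds $\beta$ on the whole path.

The $s$-dimensional subspaces containing $\range W_t$ form a compact connected set. By Lemma~\ref{lem:basic}(i) this set avoids $\partial U$, so it lies inside $U$ or outside $\overline U$. Each alternative holds for a closed set of $t$, so the first always holds. Thus $F(XW^{(k)})$ never exceeds the height of $U$, and (b) fails too.

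Now suppose the set of maximizers is disconnected. Then $\Phi_X$ has two disjoint wells. They survive if we replicate and slightly perturb $X$ to ensure $\rank X\ge s$, and by the first part both have global height. Apply Lemma~\ref{lem:basic}(iv), with $t$ near $1$, to a maximizer in the first well. The second remains a well but contains no global maximizer, a contradiction.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:pca}}
\begin{proof}
For $t>0$, applying $I+tC$ to a vector does not decrease its Rayleigh quotient for $C$. By the Courant--Fischer theorem, replacing $L$ by $(I+tC)L$ therefore decreases no eigenvalue of $W^\top CW$. The trace has derivative $2\|(I-WW^\top)CW\|_{\mathrm F}^2$ at $t=0$, so a local maximizer is invariant under $C$. If it is not a leading eigenspace, rotate one of its eigenvectors toward an outside eigenvector with a larger eigenvalue. This increases $F$. Leading eigenspaces are global maximizers by interlacing.
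\end{proof}

\subsection{Proof of Proposition~\ref{prop:cert}}
We first analyze the landscapes that will appear in the limit.

\begin{lemma}\label{lem:local}
Let $\varphi$ be convex and Lipschitz on an open convex set $\Omega\subseteq\R^s$, and let $\Lambda\succ0$. Consider all finite sums
\begin{equation}\label{eq:psi}
\Psi(a)=\sum_kw_k\varphi(y_k+z_ka)-\tfrac12a^\top\Lambda a,\qquad w_k>0,\ z_k\in\R,
\end{equation}
on closed balls $A$ such that $y_k+z_kA\subseteq\Omega$ for all $k$. Suppose that every well of such a $\Psi$ with closure in the interior of $A$ has height $\max_A\Psi$. Then there are $\kappa\ge0$ and a unit vector $a$ such that, as distributions on $\Omega$,
\[0\preceq\nabla^2\varphi\preceq\kappa\Lambda,\qquad(\nabla^2\varphi)\,a=\kappa\Lambda a .\]
\end{lemma}

\begin{proof}
By a linear change of variables assume $\Lambda=I$. The property assumed of $\Psi$ is preserved by uniform limits on $A$ and by adding constants. A mollification of $\varphi$ is a uniform limit of positive combinations of translates, so it satisfies the hypothesis on a slightly smaller domain. It suffices to treat the mollifications: their constants $\kappa$ are bounded because $\varphi$ is Lipschitz, so the conclusion passes to the limit along a subsequence. Assume therefore that $\varphi$ is smooth. If it is affine, take $\kappa=0$.

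Let $\mathcal H$ be the convex hull of the Hessians of $\varphi$. Take a nonzero $B=\sum_kc_k\nabla^2\varphi(y_k)\in\mathcal H$ with all $c_k>0$. Let $\beta>0$ be its largest eigenvalue and $E(B)$ the corresponding eigenspace. For arbitrary $z_k\neq0$ and $\beta'>\beta$ put
\[
\Psi(a)=\sum_k\frac{c_k}{z_k^2}\Big[\varphi(y_k+z_ka)-\varphi(y_k)-z_k\langle\nabla\varphi(y_k),a\rangle\Big]-\frac{\beta'}2\|a\|^2 .
\]
For every real $r$, the linear function $r\langle\nabla\varphi(y),a\rangle$ is the uniform limit of $n[\varphi(y+ra/n)-\varphi(y)]$. So $\Psi/\beta'$ has the assumed property. The origin is a strict local maximizer, hence $\Psi\le0$ on a ball around it that does not depend on $\beta'$. Let $\beta'\downarrow\beta$. For $a\in E(B)$ and any $e$, Taylor expansion gives
\begin{align*}
0\ge\Psi(ta+t^2e)={}&\frac{t^3}6\sum_kc_kz_kD^3\varphi(y_k)[a,a,a]+\frac{t^4}{24}\sum_kc_kz_k^2D^4\varphi(y_k)[a,a,a,a]\\
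&+\frac{t^4}2\Big(\sum_kc_kz_kD^3\varphi(y_k)[a,a,e]+e^\top(B-\beta I)e\Big)+O(t^5).
\end{align*}
Since the $z_k$ and $e$ are arbitrary, we obtain two conclusions for $a\in E(B)$.
\begin{enumerate}[label=(\Roman*)]
\item $D^3\varphi(y_k)[a,a,a]=0$ for every $k$.
\item If $D^4\varphi(y_k)[a,a,a,a]=0$ for every $k$, then $D^3\varphi(y_k)[a,a,\cdot\,]=0$ for every $k$.
\end{enumerate}

Call $B\in\mathcal H\setminus\{0\}$ \emph{regular} if $\dim E(\cdot)$ is constant near $B$ in $\mathcal H$. This dimension is integer-valued and upper semicontinuous, so regular matrices are open and dense in $\mathcal H$. Let $B$ be regular and $y\in\Omega$. For small $\theta>0$ the matrix $B_\theta=(1-\theta)B+\theta\nabla^2\varphi(y)$ is regular, and $E(B_\theta)\to E(B)$ as $\theta\to0$.

Applying (I) to $B_\theta$ and letting $\theta\to0$ gives $D^3\varphi(y)[a,a,a]=0$ for all $y\in\Omega$ and $a\in E(B)$. Differentiating along $a$ shows that the hypothesis of (II) holds for every regular matrix. Applying (II) to $B_\theta$ and letting $\theta\to0$ now gives $D^3\varphi(y)[a,a,\cdot\,]=0$ for all $y\in\Omega$ and $a\in E(B)$. So, for a unit vector $a\in E(B)$, the function $a^\top\nabla^2\varphi(y)a$ is constant, and its value is $\lambda_{\max}(B)$.

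It follows that every regular $B$ minimizes $\lambda_{\max}$ over $\mathcal H$. By density, $\lambda_{\max}$ equals a constant $\kappa$ on $\mathcal H$. The vector $a$ attains this eigenvalue for every Hessian, so it is a common eigenvector.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cert}]
Let $\mathbb B$ be a closed ball of radius $R$ about $0$ with the rows of $Y$ in its interior. Let $\alpha$ be the uniform law on the $2s$ \emph{anchors} $\pm2R\sqrt s\,e_j$, and fix a rational $\eta\in(0,1)$. For a matrix $S\in\R^{s\times s}$ and a law $\mu$ on $\mathbb B$, put
\[\Theta(S,\mu)=F(SZ),\qquad Z\sim(1-\eta)\mu+\eta\alpha .\]

\emph{Step 1: $\Theta$ is Lipschitz for $\|S\|\le2$, with the metric $\mathcal W_1$ on laws.}
By (D3), $F$ is bounded on laws in a fixed ball. So $\Theta$ is convex in $S$ and uniformly bounded for $\|S\|\le3$, which gives the claim in $S$. For $\mu$ it suffices, by (D3), to treat empirical laws. Realize $Z$ as a matrix and let $H$ be a subgradient of $Z\mapsto F(ZS^\top)$. Moving each row by a unit vector in the direction of $H_i$ shows that $\E\|H\|\le M$, with $M$ independent of $S$, $\mu$ and the number of rows. Hence each anchor has a copy $Z_j$ with $\|H_j\|\le2sM/\eta$.

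Swapping two rows does not change $F$, so $\langle H_i-H_j,Z_i-Z_j\rangle\ge0$. Given $Z_i\in\mathbb B$, choose such a copy of an anchor with $\langle H_i,Z_j\rangle\ge2R\|H_i\|$. Then
\[R\|H_i\|\le\langle H_i,Z_j-Z_i\rangle\le\langle H_j,Z_j-Z_i\rangle\le\frac{2sM}\eta\,(2\sqrt s+1)R .\]
The subgradient is thus uniformly bounded on the rows in $\mathbb B$, which proves the claim.

\emph{Step 2: an influence function.}
Let $\mu_Y$ be the law of $Y$ and let $(p_k)_{k\ge1}$ be a dense sequence of distinct nonzero points of $\mathbb B$. For $u\in(0,1)^{\mathbb N}$ let
\[\mu_u=(1-\eta)\mu_Y+\eta\sum_k2^{-k}\big(u_k\delta_{p_k}+(1-u_k)\delta_0\big).\]
By the theorems of Rademacher and Fubini, at almost every $(S,u)$ the function $\Theta(S,\mu_u)$ is differentiable in $(S,u_1,\dots,u_n)$ for every $n$. Fix such a point with $\|S-I\|\le\eta$. Write $\mu=\mu_u$, let $D$ be the gradient in $S$, and define $\varphi(Sp_k)=2^k\eta^{-1}\partial\Theta/\partial u_k$. By Step 1, $\varphi$ extends to a Lipschitz function on $S\mathbb B$. We claim that
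\begin{equation}\label{eq:expand}
\Theta\big(S+\varepsilon E,\ \mu+\varepsilon(\nu-\nu')\big)=\Theta(S,\mu)+\varepsilon\langle D,E\rangle+\varepsilon\!\int\!\varphi(Sy)\,d(\nu-\nu')(y)+o(\varepsilon),
\end{equation}
uniformly over bounded $E$ and nonnegative measures $\nu,\nu'$ on $\mathbb B$ of equal and bounded mass with $\mu+\varepsilon(\nu-\nu')\ge0$. For fixed $\nu,\nu'$ supported on finitely many $p_k$, this is differentiability. By Fact~\ref{fac:w1}, finitely many such pairs approximate all pairs to any accuracy $\tau$, and by Step 1 the approximation changes both sides by $O(\varepsilon\tau)$. This proves \eqref{eq:expand}.

The function $\varphi$ is convex. Indeed, a random vector that equals $(y'+y'')/2$ on an event of probability $\varepsilon$ is the average of two equally distributed vectors, each equal to $y'$ on one half of that event and to $y''$ on the other. So (D1) and \eqref{eq:expand} give midpoint convexity.

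The symmetric part $\Lambda_\eta$ of $DS^\top$ is positive definite. Indeed, for unit $a$ the convex function $t\mapsto\Theta((I-taa^\top)S,\mu)$ has derivative $-a^\top\Lambda_\eta a$ at $0$, and by (D4) it is smaller at $1$ than at $0$.

\emph{Step 3: distant outliers.}
We verify the hypothesis of Lemma~\ref{lem:local} for $\varphi$ and $\Lambda_\eta$ on the interior $\Omega$ of $S\mathbb B$. Take $\Psi$ and $A$ as in \eqref{eq:psi} and put $w=\sum_kw_k$. Form a data distribution on $\R^s\times\R$ as follows. Push the measure $(1-\eta)(1-\varepsilon w)\mu+\eta\alpha$ forward by $y\mapsto(Sy,0)$, and add mass $(1-\eta)\varepsilon w_k$ at $(y_k,z_k/\sqrt\varepsilon)$. For small $\varepsilon$, the ranges of the orthonormal matrices
\[
W(a)=\begin{pmatrix}Q\\ \sqrt\varepsilon\,a^\top\end{pmatrix},\qquad Q=(I-\varepsilon aa^\top)^{1/2}=I-\frac\varepsilon2aa^\top+O(\varepsilon^2),
\]
form a chart of the space of hyperplanes, defined for $a$ in a neighborhood of $A$. The objective at $W(a)$ is $\Theta(QS,\mu+\varepsilon(\nu-w\mu))$, where $\nu$ has mass $w_k$ at $S^{-1}(y_k+z_kQ^{-1}a)$. By \eqref{eq:expand} it equals
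\[c_\varepsilon+\varepsilon\Psi(a)+o(\varepsilon)\]
uniformly on $A$, with $c_\varepsilon$ independent of $a$. If $\Psi$ had a well of height below $\max_A\Psi$, the objective would have a well of non-global height for some $\varepsilon>0$. By (D2) and (D3), so would $\Phi_X$ for a centered finite approximation $X$ of this distribution. This contradicts Proposition~\ref{prop:wells}.

Lemma~\ref{lem:local} now shows that $\varphi$ is continuously differentiable, and gives $\kappa_\eta\ge0$ and a unit vector $a_\eta$ such that, for $y,y'\in\Omega$,
\begin{equation}\label{eq:grad}
\begin{aligned}
\langle\nabla\varphi(y)-\nabla\varphi(y'),a_\eta\rangle&=\kappa_\eta\langle y-y',\Lambda_\eta a_\eta\rangle,\\
\|\nabla\varphi(y)-\nabla\varphi(y')\|_{\Lambda_\eta^{-1}}&\le\kappa_\eta\|y-y'\|_{\Lambda_\eta}.
\end{aligned}
\end{equation}

\emph{Step 4: the limit $\eta\to0$.}
The law of $Z$ is $(1-\eta)^2\mu_Y$ plus a remainder of mass at most $2\eta$. Let $f_\eta(Y',S')$ be the value of $F$ when $Y$ is replaced by $Y'\in\R^{N\times s}$ and the remainder is pushed forward by $S'$. This function is convex, $f_\eta(YS'^\top,S')=\Theta(S',\mu)$, and $f_\eta(Y',S')\to F(Y')$ by (D3). Let $(H^\eta,E^\eta)$ be a subgradient at $(Y^\eta,S)$, where $Y^\eta=YS^\top$. By Fact~\ref{fac:sub}, along a subsequence $H^\eta\to H\in\partial F(Y)$ and $E^\eta\to0$. Since $\Theta$ is differentiable in $S$, we have $D=(H^\eta)^\top Y/N+E^\eta$. Hence $\Lambda_\eta\to\Lambda=H^\top Y/N\succ0$.

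Let $V\in\R^{N\times s}$ be small. Moving the rows $Y_i^\eta$ by $V_i/n$ gives the average of $n$ equally distributed random vectors, each of which moves a fraction $1/n$ of the mass of every row by $V_i$. So (D1) and \eqref{eq:expand} give, as $n\to\infty$,
\[\E\langle H^\eta,V\rangle\le(1-\eta)\,\E\big[\varphi(Y^\eta+V)-\varphi(Y^\eta)\big].\]
Therefore $H_i^\eta=(1-\eta)\nabla\varphi(Y_i^\eta)$. As $H^\eta$ is bounded and $\rank Y=s$, the first line of \eqref{eq:grad} shows that $\kappa_\eta$ is bounded. Pass to limits $\kappa$ and $a$. Both $H$ and $Y$ are centered, so
\[Ha=\kappa Y\Lambda a,\qquad\|H_i-H_j\|_{\Lambda^{-1}}\le\kappa\|Y_i-Y_j\|_\Lambda .\]
Since $\Lambda\succ0$, the matrix $H$ has rank $s$, and thus $\kappa>0$. This is \eqref{eq:cert} with $\lambda=1/\kappa$ and $b=\Lambda a/\|\Lambda a\|$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
\emph{Step 1: certificates give eigenvectors.}
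Let $(H,b,\lambda)$ be a certificate for $Y$. From $Y^\top\tilde H/N=I$ and \eqref{eq:cert} we get $\Cov(Y)b=\lambda b$. Together with Fact~\ref{fac:sub}, this shows that if $Y^{(n)}\to Y$ and $\rank Y=s$, then any certificates for $Y^{(n)}$ have a subsequence converging to a certificate for $Y$. If $Y=XW$ for a solution $W$, then Lemma~\ref{lem:basic}(iii) gives
\begin{equation}\label{eq:eig}
X^\top\tilde H/N=W,\qquad\text{and hence}\qquad CWb=\lambda Wb .
\end{equation}

\emph{Step 2: a reduction.}
It suffices to find one solution with $\sigma_s(XW)=\sigma_s(X)$ when $\lambda_s$ is simple. By approximation, such a solution then exists whenever $\rank X\ge s$. Applying this to the data of Lemma~\ref{lem:basic}(iv) and letting $t\to1$ gives the claim for every solution. Finally, $\range W$ meets the span of the principal directions numbered $s,\dots,d$ in a unit vector. If $\sigma_s(XW)=\sigma_s(X)$, this vector has variance at least $\lambda_s$, so it is an eigenvector for $\lambda_s$.

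\emph{Step 3: a path of data sets.}
Let $X_1=X$, and let the rows of $X_0$ be the $2^s$ points $(\pm c_1,\dots,\pm c_s,0,\dots,0)$, where $c_1>\dots>c_s>0$. Replicate both so that they have the same number of rows, larger than $d+1$. Interpolating the singular values linearly and the singular vectors continuously gives a path of centered matrices $X_t$ along which $\lambda_s$ is positive and simple. Choose $\rho>1$ so that no other eigenvalue ever lies in $[\rho^{-2}\lambda_s,\rho^2\lambda_s]$.

By Lemma~\ref{lem:basic}(ii)--(iii) and compactness, the condition numbers of $\Lambda$, over all $t$, all solutions and all subgradients, have a bound $k$ that is not affected by replication. Choose $\tau>0$ so small that
\begin{equation}\label{eq:angle}
|\langle\Delta,b\rangle|>\rho^{-1}\|b\|_{\Lambda^{-1}}\|\Delta\|_\Lambda
\end{equation}
whenever $\Lambda$ has condition number at most $2k$ and the unit vectors along $\Delta$ and $\Lambda^{-1}b$ are within distance $3\tau$.

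Let $\mathcal N=-\mathcal N$ be a finite $\tau$-net of the unit sphere of $\R^d$. Replicate each row $|\mathcal N|$ times, and let $N$ be the new number of rows. Let $P\in\R^{N\times d}$ list the points of $\mathcal N$ on the copies of the first row and be zero elsewhere. With $J=I-\mathbf 1\mathbf 1^\top/N$, put
\[\hat X_t=\begin{pmatrix}X_t+rP& r^2J\end{pmatrix}.\]
As $r\to0$, limit points of maximizers for $\hat X_t$ are maximizers for $(X_t\ \ 0)$, and these lie in $\R^d\times\{0\}$ by Lemma~\ref{lem:basic}(iv). So for small $r$ the following hold for all $t$ and all solutions $W$, where $Y=\hat X_tW$ and $\lambda_s$ now refers to $\hat X_t$.
\begin{itemize}
\item The eigenvalue $\lambda_s$ is simple and is the only one in $[\lambda_s/\rho,\rho\lambda_s]$.
\item Every $\Lambda$ has condition number at most $2k$.
\item The directions of the differences $Y_i-Y_j$ form a $3\tau$-net of the unit sphere of $\R^s$.
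\end{itemize}
For the last point, note that these differences include $2r(W_0^\top p+O(r))$ for $p\in\mathcal N$, where the top block $W_0$ of $W$ is nearly orthonormal.

\emph{Step 4: the index cannot change.}
Let $\mathcal M$ be the set of pairs $(t,L)$ such that $L$ is a maximizer for $\hat X_t$. It is compact and has nonempty connected fibers over $[0,1]$ by Proposition~\ref{prop:wells}. Hence it is connected.

Take two certificates $(H,b,\lambda)$ and $(H',b',\lambda')$ at one point of $\mathcal M$. The matrix $\hat X_t^\top$ is injective on centered vectors, so \eqref{eq:eig} gives $\tilde H=\tilde H'$. For $\Delta=Y_i-Y_j$, the two relations in \eqref{eq:cert} then yield
\[\lambda^{-1}|\langle\Delta,b\rangle|=|\langle\tilde H_i-\tilde H_j,b\rangle|\le(\lambda')^{-1}\|b\|_{(\Lambda')^{-1}}\|\Delta\|_{\Lambda'} .\]
Choosing $\Delta$ as in \eqref{eq:angle} gives $\lambda'<\rho\lambda$, and by symmetry $\lambda<\rho\lambda'$. Both are eigenvalues of the covariance of $\hat X_t$. So at each point of $\mathcal M$, either all certificates have $\lambda=\lambda_s$ or none has. By Step 1 and the spectral gap, both alternatives define closed sets. One of them therefore holds on all of $\mathcal M$.

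To see which, take $t=0$ and let $r\to0$. After a rotation, we obtain in the limit a certificate for the matrix $Y$ with rows $(\pm c_1,\dots,\pm c_s)$. By \eqref{eq:cert},
\[\langle H_i-H_j,Y_i-Y_j\rangle\le\lambda^{-1}\|Y_i-Y_j\|_\Lambda^2 .\]
Pair each row with its reflection in the last coordinate and average. This gives $4\Lambda_{ss}\le4c_s^2\Lambda_{ss}/\lambda$, so $\lambda\le c_s^2$. As $\lambda$ is an eigenvalue of $\Cov(Y)$, it equals $c_s^2$. Thus, for small $r$, all certificates on $\mathcal M$ have $\lambda=\lambda_s$.

\emph{Step 5: $\lambda_s$ is the smallest eigenvalue of $\Cov(Y)$.}
At each point of $\mathcal M$, equation \eqref{eq:eig} now determines $b$ up to sign. Suppose $\lambda_s$ were a multiple eigenvalue of $\Cov(Y)$. Choose an orthonormal eigenbasis of $\Cov(Y)$ that avoids $\pm b$, and stretch $Y$ slightly along it so that the spectrum becomes simple. By Step 1, certificates for the stretched matrices use, up to sign, a vector of this basis. So does a limiting certificate for $Y$, a contradiction.

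Thus $\lambda_s$ is a simple eigenvalue of $\Cov(Y)$ throughout the connected set $\mathcal M$, and its position in the spectrum is constant. At $t=0$ it is the smallest. At $t=1$ we conclude that $\sigma_s(\hat X_1W)=\sigma_s(\hat X_1)$, and letting $r\to0$ gives the solution required in Step 2.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:one}}
\begin{proof}
Let $F$ be benign. By \eqref{eq:cert}, every centered $Y\neq0$ has a subgradient that is a positive multiple of $Y$. So $F$ does not decrease under a step from $Y$ that is orthogonal to $Y$ or radially outward. If $N\ge3$ and $\|Y'\|>\|Y\|$, finitely many such steps lead from $Y$ to $Y'$, because turning by an angle $\theta$ in $n$ steps multiplies the norm by $\cos(\theta/n)^{-n}\to1$. By continuity and replication, $F$ depends only on the variance.

Conversely, such a dispersion is strictly increasing in the variance by Lemma~\ref{lem:basic}(i), so (a) follows from Proposition~\ref{prop:pca}. Its subgradients at $Y\ne0$ are positive multiples of $Y$. Hence \eqref{eq:dca} is the power method for $C$, which gives (b).
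\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}
\begin{proof}
We first define \eqref{eq:example} for centered $Y\in\R^{N\times2}$ and $h\in\R^N$, with $N\ge3$. Norms on $\R^N$ are normalized by $1/N$, and all implied constants depend only on $\chi$. For small $\delta$ the partial derivatives satisfy $\Gamma_q\ge\frac12$ and $\Gamma_\gamma>0$. Put
\[F_0=\gamma_1+\tfrac12\gamma_2,\qquad\mathcal R=\{Y\mid 3\le\gamma_1\le6,\ \tfrac12\le\gamma_2\le\tfrac32\}.\]
The maximum of $q=\|\E[hY]\|^2$ is $\gamma_1$. Hence $F=F_0$ outside $\mathcal R$, $|F-F_0|\le\delta$ everywhere, and an optimal $h$ has $q\ge\gamma_1-2\delta$.

\emph{$F$ is a dispersion.}
On $\mathcal R$ an optimal $h$ satisfies the Lagrange condition
\begin{equation}\label{eq:lagrange}
2\Gamma_q\langle\E[hY],Y_i\rangle-\delta\chi\sin h_i=mh_i+c .
\end{equation}
Multiplying by $h_i$ and averaging gives $m\ge1$. So $h_i$ is determined by $Y_i$, and $F$ is unchanged by replication. It is Lipschitz in $Y$ on bounded sets, uniformly in $N$, so it extends to a function of laws satisfying (D2) and (D3). Property (D4) follows from the comparison with $F_0$, since projected data lie outside $\mathcal R$.

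For (D1), it suffices to find, at every point of every line $Y+t\Delta$ with $\E\|\Delta\|^2=1$, a locally convex minorant that touches $F$ there. Outside $\mathcal R$ take $F_0=\frac12\gamma_1+\frac12\E\|Y\|^2$, which is $1$-strongly convex. For $Y\in\mathcal R$, take orthogonal maps $U_t$ of the centered vectors, with $U_0=I$, that carry the two left singular vectors of $Y$ to those of $Y+t\Delta$. The singular values are bounded and separated from each other and from zero, and only the span of the four columns of $Y$ and $\Delta$ is involved. So we can arrange that $U_t$, $\gamma_1(t)$ and $\gamma_2(t)$ are smooth, with first and second derivatives of size $O(1)$.

Let $h$ be optimal at $t=0$ and use $U_th$ in \eqref{eq:example}. Then $q(t)=\theta_1\gamma_1(t)+\theta_2\gamma_2(t)$ with constants $\theta_1=1-O(\delta)$ and $\theta_2=O(\delta)$. The first two derivatives of $\E\cos(U_th)$ are $O(1)$. The resulting minorant therefore has second derivative at least $1-O(\delta)>0$.

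\emph{There are no spurious local maximizers.}
Put $K=XX^\top/N$ and $x_h=X^\top h/N$, so that $\E[hY]=W^\top x_h$ and $\|x_h\|^2=\E[h\,Kh]$. Let $V(h)=\Gamma(\|x_h\|^2,\lambda_2,h)$. Monotonicity of $\Gamma$ gives $\Phi_X\le\max V$. We show that every local maximizer $L=\range W$ attains this bound. If $Y=XW\notin\mathcal R$, Proposition~\ref{prop:pca} applied to $F_0$ gives $(\gamma_1,\gamma_2)=(\lambda_1,\lambda_2)$, and then $\max V=F_0(Y)=\Phi_X(L)$.

Let $Y\in\mathcal R$, let $h$ be optimal, and put $x=x_h$. Let $b$ be a unit eigenvector of $\Cov(Y)$ for $\gamma_2$, and put $w=Wb$. Stationarity in $L$, with $h$ fixed, reads
\[(I-WW^\top)\big(\Gamma_q\,xx^\top W+\Gamma_\gamma\,Cwb^\top\big)=0 .\]
The vectors $W^\top x$ and $b$ are independent, because $\langle W^\top x,b\rangle^2\le\gamma_2<q$. So $x\in L$ and $Cw\in L$. It follows that $Cw=\gamma_2w$, that $L=\Span(x,w)$, and that $x^\top(C-\gamma_2I)x>0$.

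If $\gamma_2<\lambda_2$, there is a vector $v$ that is positive for the form $C-\gamma_2I$ and orthogonal to $x$ for that form. The form is then positive definite on $\Span(x,w+tv)$ for $t\neq0$. These planes have the same $q$ and a larger $\gamma_2$, which contradicts local maximality. So $\gamma_2=\lambda_2$. For $h'$ near $h$, the plane $\Span(x_{h'},w)$ is near $L$ and has value at least $V(h')$. Hence $h$ is a local maximizer of $V$, and $\Phi_X(L)=V(h)$.

At any critical point $h'$ of $V$, the vector $(K-\|x_{h'}\|^2I)h'$ has norm at most $\delta$. Since $\lambda_2\le\frac32$, a critical point with $\|x_{h'}\|^2\ge3-2\delta$ lies within $O(\delta)$ of $\pm u_1$, where $u_1$ is the leading eigenvector of $K$. This applies to $h$, which shows $3\le\lambda_1\le7$, and to the global maximizers of $V$. The function $V$ is even, and on a cap of radius $O(\delta)$ about $u_1$ its Hessian on the sphere is at most $-3+O(\delta)$. So it has only one critical point there, and $V(h)=\max V$.

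\emph{The principal plane need not be optimal.}
Let $N=8$ and let $u_1,u_2$ be the two coordinate functions on $\{\pm\frac15,\pm\frac75\}\times\{\pm1\}$. They are centered and orthonormal. Take $X$ of rank $7$ such that $K$ has leading eigenvectors $u_1,u_2$, with $\lambda_1=4$ and $\lambda_2=1>\lambda_3$. Suppose the principal plane $L$ is optimal. Then $x_h\in L$ as above, so $h=\alpha u_1+\beta u_2$ with $\alpha^2+\beta^2=1$ and $\alpha\ne0$. By \eqref{eq:lagrange}, $\sin h$ lies in the span of $\mathbf 1,u_1,u_2$. Averaging over the sign of $u_2$ shows that $\sin(\alpha u_1)$ is proportional to $u_1$. This is impossible, because $\sin(t)/t$ is strictly decreasing on $(0,\frac75]$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:norms}}
\begin{proof}
\emph{Upper bound.} Let $w$ be a local maximizer with value $R$. For any $v$ and small $t$, add the two inequalities $F(X(w\pm tv))^2\le R^2G(w\pm tv)^2$. The definitions of the constants give $F(Xv)\le R\,\Ksm(G)\Kcv(F)\,G(v)$.

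\emph{Touching norms.} Say that a Euclidean norm $e$ on a plane in $\R^N$ \emph{touches} $F$ at $y$ if $e(y)=F(y)>0$ and $e\ge F$ near $y$ in that plane. We establish two claims.
\begin{enumerate}[label=(\Roman*)]
\item If $1\le k<\Kcv(F)$, there is a touching $e$ with $\max F/e\ge k$.
\item For every $\varepsilon>0$, there is a touching $e$ with $F\ge(1-\varepsilon)e$ on its plane.
\end{enumerate}

For (I), take $k<k'<\Kcv(F)$ and a pair $y,u$ that violates the defining inequality with constant $k'$. These vectors are independent. The function $F(y+tu)^2-t^2F(u)^2/k'^2$ lies above its chord on $[-1,1]$ at $t=0$. So some affine function majorizes it on $[-1,1]$, with equality at an interior point $t_0$. Homogenizing gives a quadratic form $q$ with $q\ge F^2$ near $y_0=y+t_0u$, with equality at $y_0$, and with $q(u)=F(u)^2/k'^2$. If $h$ is a subgradient of $F$ at $y_0$, the form $q-\langle h,\cdot\rangle^2$ has the local minimum $0$ at $y_0$, so it is positive semidefinite. Adding to $q$ a small square that vanishes at $y_0$ gives the required $e^2$.

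For (II), fix a plane with an area form. Let $\kappa_0$ be the infimum of the determinants of $e^2$ over touching norms on this plane. If $\det(y,v)=1$, then for a Euclidean norm $e$ the function $g(t)=e(y+tv)$ satisfies $g^3g''=\det e^2$. Now let $g(t)=F(y+tv)$. Where $g$ has a second-order expansion, the Euclidean norm with the same value and slope, and with any determinant larger than $g^3g''$, is touching. So touching norms exist, and $g^3g''\ge\kappa_0$ almost everywhere.

Let $e$ touch at $y$, with $F(y)=1$ and determinant $\kappa$. Choose $v$ orthogonal to $y$ for $e$, so that $e(y+tv)^2=1+\kappa t^2$. Then $g(0)=1$ and $g'(0)=0$. If $\kappa_0>0$, then $g>1$ for $t\ne0$, and integrating $g''\ge\kappa_0g^{-3}$ against $2g'$ gives $g'^2\ge\kappa_0(1-g^{-2})$. Jumps of the monotone function $g'$ only help. Integrating again gives $g^2\ge1+\kappa_0t^2$, which also holds if $\kappa_0=0$. Thus $e^2\le F^2+(\kappa-\kappa_0)\det(y,\cdot)^2$ on the plane, and (II) follows by taking $\kappa$ near $\kappa_0$.

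\emph{Lower bound.} Take a touching norm for $F$ and one for the dual norm $G_*$. Parametrize their planes isometrically by $B:\R^2\to\R^N$ and $B':\R^2\to\R^d$, so that the same unit vector $u_0$ corresponds to both touching directions. The set $\mathcal K=\{B'^\top w\mid G(w)\le1\}$ has support function $G_*(B'u)$. This is at most $\|u\|$ near $u_0$, with equality at $u_0$. Hence $u_0=B'^\top w_0$ for some $w_0$ with $G(w_0)=1$, and every $x\in\mathcal K$ near $u_0$ has $\|x\|\le G_*(B'x/\|x\|)\le1$.

Put $X=BB'^\top$. For $w$ near $w_0$ we have $F(Xw)\le\|B'^\top w\|\le G(w)$, with equality at $w_0$. So $w_0$ is a local maximizer with value $1$. If $B$ comes from (I) and $B'$ from (II), then $\mathcal K$ contains the disk of radius $1-\varepsilon$, and $\max R_X\ge(1-\varepsilon)k$. If $B'$ comes from (I) and $B$ from (II), then $\mathcal K$ contains a point of norm at least $k$, and again $\max R_X\ge(1-\varepsilon)k$. With Fact~\ref{fac:bcl} and the trivial bound $\pi\ge1$, this proves the lower bound.

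Finally, if either constant equals $1$, applying its defining inequality to the sum and the difference of two vectors gives the reverse inequality. The norm then satisfies the parallelogram law.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:lip}}
\begin{proof}
For small rational $\varepsilon$, let $Y$ have mass $1-\varepsilon$ spread uniformly on the points $\pm e_j$ and mass $\varepsilon$ spread uniformly on the points $\pm\varepsilon^{-1/2}e_j$. Suppose $(H,b,\lambda)$ is a certificate for $Y$. As $\Cov(Y)=\frac{2-\varepsilon}sI$, we have $\lambda\le2$. The Lipschitz condition gives $\|H_i\|\le M$. The law of $Y$ is within $\sqrt\varepsilon$ of the uniform law on $\{\pm e_j\}$ in $\mathcal W_1$, so Lemma~\ref{lem:basic}(ii) bounds $\Lambda$ below uniformly for small $\varepsilon$. The rows of $\tilde H$ are therefore bounded. But $\tilde Hb=Yb/\lambda$ has an entry of size at least $\frac12(s\varepsilon)^{-1/2}$. So for small $\varepsilon$ no certificate exists, and Proposition~\ref{prop:cert} shows that $F$ is not benign.
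\end{proof}

\subsection{Proof of Theorem~\ref{thm:loss}}
\begin{proof}
If $\ell(t,r)=w(r)t^2+c(r)$, the problem is PCA for the matrix $\sum_iw(\|X_i\|)X_iX_i^\top$, and the proof of Proposition~\ref{prop:pca} applies.

Otherwise fix $r>0$ such that $g(u)=-\ell(r|u|,r)$ is not a combination of $1$ and $u^2$. Take $d=s+1$, describe hyperplanes by their unit normals $\pm\nu$, and use centered data $\pm rp_i$ with $\|p_i\|=1$. The negated objective is $2\sum_ig(\langle\nu,p_i\rangle)$. Let $\mathcal C$ be the uniform closure of the positive multiples of these functions, plus constants. It is a convex cone that contains $\int g(\langle\nu,p\rangle)f(p)\,dp$ for every continuous $f\ge0$. Adding a constant to $f$ changes this integral by a constant, so $f$ may in fact have any sign.

The even function $g$ has a nonzero Gegenbauer coefficient of some even degree $n\ge4$. By Fact~\ref{fac:fh}, $\mathcal C$ contains $\operatorname{Re}(\nu_1+\mathrm i\nu_2)^n$. The normals $\nu',\nu''$ at angles $0$ and $2\pi/n$ in the first coordinate plane give two distinct hyperplanes, and both are strict local maximizers with value $1$.

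Some unit vector $p$ has $g(\langle\nu',p\rangle)\ne g(\langle\nu'',p\rangle)$. Otherwise $g(\cos\theta)$ would have period $2\pi/n\le\pi/2$ while being monotone on $[0,\pi/2]$, and $g$ would be constant. Adding a small positive multiple of $g(\langle\cdot,p\rangle)$ thus gives a member of $\mathcal C$ with two wells of different heights. These persist for a sufficiently close finite data set, which therefore has a spurious local minimizer.
\end{proof}

\end{document}
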